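# Minimax-Optimal Joint Sparsification for Distributed Learning with Unknown Block Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint sparsification lowers the cost of distributed training by letting each of $M$ machines compute and send only $s$ of the $D$ gradient blocks per iteration. Liu and Mozafari (2022) choose these blocks with a bandit method, but their convergence bound needs bounded gradients and is no better than the bound for uniform sampling. We propose ALARMSPAR, which needs only finite variances and is told nothing about them. Its leading error term is, up to a constant, the best achievable by any algorithm that knows the variance of every block on every machine. Learning these variances costs an additive $O(1/T)$ after $T$ iterations. When the blocks are equally smooth and the machines share a vector $\sigma$ of block noise levels, we determine the minimax rate up to universal constants for every $\sigma, M, D, s, T$. The price of not knowing which blocks are noisy is $D\|\sigma\|_2^2/(MsT)$. The lower bounds hold for all randomized algorithms.

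## 1. Introduction

Large models are usually trained by running stochastic gradient descent (SGD) on many machines. The objective is an average $f=\frac1M\sum_m f_m$ of local losses. In each iteration, machine $m$ computes an unbiased estimate of $\nabla f_m$, and the model moves against the average of these estimates. With large batches, both computing and exchanging the estimates are expensive.

**Existing Approaches.** Compression methods such as that of Wangni et al. (2018) shorten a gradient after it has been computed. JOINTSPAR (Liu & Mozafari, 2022) instead selects $s$ of the $D$ parameter blocks in advance, on average, and computes only those. Suppose $f$ is $S$-smooth, the initial gap is at most $\Delta$, and every stochastic gradient block has norm at most $L$. The main result of that paper (Theorem 4) states

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=O\Big(LD\sqrt{\tfrac{\Delta S}{MsT}}\Big).\tag{1}
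$$

Uniform sampling has the same leading term. Their Theorem 3 involves the best sampling distribution, but it contains this term as a summand, so it shows no gain from learning either. Moreover, $L$ need not decrease with the batch size.

Other bandit samplers have variance regret $\tilde O(T^{2/3})$ against every fixed distribution (Borsos et al., 2018; Zeng et al., 2023). Inserted into the SGD analysis with a tuned step size, they give the rate of the best distribution plus $\tilde O(T^{-2/3})$. They still rely on a bound on the observed gradients. They also allocate by second moments, which include both the signal and the differences between machines.

*Table 1.* Bounds on the expected squared gradient norm when block $d$ has variance at most $\sigma_d^2$ on each machine. The last three rows are the minimax rates of Theorem 6, each capped at $\Delta S$.

| Method | Rate |
|---|---|
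| JOINTSPAR, as stated | $O\big(LD\sqrt{\Delta S/(MsT)}\big)$ |
| Best schedule fixed in advance, noisy blocks unknown | $\Theta(e_0+\sqrt{\Delta S\,e_2})$ |
| Best algorithm, noisy blocks known | $\Theta(e_0+e_1)$ |
| Best algorithm, noisy blocks unknown | $\Theta(e_0+e_1+e_2)$ |

The terms in the table are

$$
e_0=\frac{\Delta SD}{sT},\qquad e_1=\Big(\frac{\|\sigma\|_1}{\sqrt s}+\|\sigma\|_2\Big)\sqrt{\frac{\Delta S}{MT}},\qquad e_2=\frac{D\|\sigma\|_2^2}{MsT}.\tag{2}
$$

**Our Approach.** With only two finite moments, a variance cannot be estimated reliably, because it may come from an event that has not yet occurred. We therefore compare independent averages of each block. If they disagree by more than the block's current weight, we raise an *alarm*, use a robust estimate, and double the weight. Otherwise we add the disagreement to the weight. Computation is divided in proportion to the weights.

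The squared bias of this rule is controlled by the probability of an alarm. Each alarm also doubles the weight that determines the block's share of samples. The total bias is thus bounded by a geometric series, however heavy the tails are.

Our contributions are as follows:

- We prove a convergence rate that competes with the best allocation for each machine (Theorem 3). It requires no gradient bound, minimum sampling probability, similarity between machines, or knowledge of the noise.
- We show that its leading term is optimal for all block smoothness constants and all variance bounds (Theorem 5).
- We establish the three rates in Table 1 without logarithmic gaps (Theorem 6). With a single noisy block of level $L$, our leading term improves on (1) by a factor of order $D/\sqrt s$. It improves on every schedule fixed in advance by a factor of order $\sqrt{D/s}$.

## 2. Related Work

**Sampling Efficiency.** Allocation in proportion to known standard deviations is due to Neyman (1934). Carpentier and Munos (2011) learn it for fixed strata with light-tailed noise. Gu et al. (2021) apply it to gradient coordinates using running variance estimates. Bandit sampling for optimization was developed by Namkoong et al. (2017), Salehi et al. (2017), Borsos et al. (2018) and Zeng et al. (2023). Their regret bounds compare with a benchmark at ratio one. We give up a constant factor and bound the optimization error directly.

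Our estimator builds on median-of-means (Nemirovski & Yudin, 1983) and on correcting a preliminary robust center (Lee & Valiant, 2021). The accumulating weights are in the spirit of AdaGrad (Duchi et al., 2011), and the restarts use the standard doubling trick. The new ingredient is that one weight serves as both rejection threshold and sampling priority.

**Communication Efficiency and Lower Bounds.** Compression can preserve the leading term of uncompressed SGD (Huang et al., 2022; Fatkhullin et al., 2023), but those methods compute full gradients. Partial gradient computation is studied by Mishchenko et al. (2020) and Gruntkowska et al. (2025). Acharya et al. (2021) prove that adaptive coordinate selection does not improve worst-case convex rates, and give a structured problem on which it helps.

The closest result on unequal noise is by Chen et al. (2026). They choose node batch sizes according to local noise levels and prove matching sample complexity bounds in terms of the mean standard deviation. Our Theorems 1 and 5 are counterparts for a per-machine block budget. Our main concern is the case in which the noise levels are unknown. The lower bounds use the hard functions of Carmon et al. (2020) and Arjevani et al. (2023), direct sums as in Fang et al. (2018), and rare-event distributions familiar from mean estimation (Devroye et al., 2016).

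## 3. Noise-Adaptive Sparsification of Gradient Computation and Communication

We seek a stationary point of $f=\frac1M\sum_{m=1}^Mf_m$, where each $f_m$ is differentiable on a Euclidean space split into $D$ blocks. In one iteration, each machine chooses an *active set* of at most $s$ blocks, where $s\in\{1,\dots,D\}$. It then receives those blocks of a stochastic gradient $g^m(x)$. Different calls use independent randomness. Blocks within one call may be dependent.

**Assumption 1.** (1) $f(x_1)-\inf f\le\Delta$ with $\Delta>0$, and there are $S_1,\dots,S_D>0$ such that, for all $x,h$,
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\sum_d\tfrac{S_d}2\|h_d\|^2.$$
(2) For all $m,d,x$, we have $\mathbb E g^m(x)=\nabla f_m(x)$ and
$$v_{m,d}(x):=\mathbb E\|g^m_d(x)-\nabla_df_m(x)\|^2\le\sigma_{m,d}^2<\infty.$$

Part (1) implies $\|\nabla f(x_1)\|^2\le2\Delta\max_dS_d$. The gradient bound behind (1) implies the variance bound with $\sigma_{m,d}=L$. Throughout, $O$, $\Omega$ and $\Theta$ hide only universal constants.

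*Table 2.* Notation.

| Symbol | Meaning |
|---|---|
| $S_\infty,\ S_{\min}$ | largest and smallest $S_d$ |
| $\sigma=(\sigma_1,\dots,\sigma_D)$ | $\sigma_d^2=\frac1M\sum_m\sigma_{m,d}^2$ |
| $\mathcal P$ | $\{p\in(0,1]^D:\sum_dp_d\le s\}$ |
| $\mathcal V(a)$ | $\inf_{p\in\mathcal P}\sum_da_d^2/p_d$ |
| $a_m$ | vector with entries $a_{m,d}=\sqrt{S_d}\,\sigma_{m,d}$ |
| $V$ | $\frac1M\sum_m\mathcal V(a_m)$ |

All proofs are in the appendix.

**Lemma 1.** *For every nonnegative vector $a$,*
$$\max\{\|a\|_1^2/s,\ \|a\|_2^2\}\le\mathcal V(a)\le\|a\|_1^2/s+\|a\|_2^2.$$

A *pass* consists of $\ell$ iterations at one point. Given integers $n_d\le\ell$ with $\sum_dn_d\le s\ell$, a machine can collect $n_d$ independent samples of each block $d$ in one pass (Section 3.3).

First consider an ideal method that is handed vectors $p^m\in\mathcal P$. Put
$$V(p)=\frac1M\sum_{m,d}\frac{a_{m,d}^2}{p^m_d},\qquad \ell=\Big\lceil \frac{2D}s+\sqrt{\frac{TV(p)}{M\Delta S_\infty^2}}\Big\rceil .$$
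In each pass, machine $m$ averages $\lceil\ell p_d^m/2\rceil$ samples of block $d$. The model then moves against the mean of these estimates with step size $1/S_\infty$. The output $\hat x$ is the point of a uniformly chosen complete pass, or $x_1$ if $\ell>T$. The usual SGD argument (Ghadimi & Lan, 2013) gives the following benchmark.

**Theorem 1.** *Under Assumption 1, the ideal method satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2=O\Big(\sqrt{\frac{\Delta V(p)}{MT}}+\frac{\Delta S_\infty D}{sT}\Big).$$

The infimum of $V(p)$ is $V$. We now show how to compete with it when neither the best $p$ nor the best $\ell$ is known.

### 3.1. Alarm Method for Allocation Learning

An *epoch* consists of four passes at one point. Three passes give a robust center, and the fourth is tested against it. A block with $n_d=\ell$ cannot be sampled more often, so we test all such blocks together using an extra weight $w_0$.

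**Algorithm 1.** One epoch on one machine. Input: $x$, $\ell$, and weights $w_0,\dots,w_D$.

1. Set $W=\sum_{d=1}^Dw_d$ and $n_d=\min\{\ell,\lceil s\ell w_d/(2W)\rceil\}$.
2. Form the *cells* $I_0=\{d:n_d=\ell\}$ and $I_d=\{d\}\setminus I_0$ for $1\le d\le D$.
3. For $i=1,\dots,4$, run a pass and let $A_d^i$ be the average of its $n_d$ samples of block $d$.
4. Let $C_d$ be the midpoint of a closest pair among $A_d^1,A_d^2,A_d^3$. Set $R_d=A_d^4-C_d$.
5. For $c=0,\dots,D$:
   - Set $r_c=\sum_{d\in I_c}S_d\|R_d\|^2$.
   - If $r_c>w_c$, raise an alarm and set $G_d=C_d$ for $d\in I_c$. Otherwise set $G_d=A_d^4$ for $d\in I_c$.
   - Increase $w_c$ by $\delta_c=\min\{r_c,w_c\}$.
6. Return $G$ and the weights.

If $\ell\ge2D/s$, then $\sum_dn_d\le s\ell/2+D\le s\ell$, so the budget is respected. The full method proceeds in *stages* and doubles $\ell$ when the weights grow too large.

**Algorithm 2.** ALARMSPAR. Input: $x_1$, $\Delta$, $(S_d)$, and an integer $\ell_0\ge2D/s$ (by default $\lceil2D/s\rceil$).

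Set $\omega=M\Delta S_\infty^2$. For stages $j=0,1,\dots$, until $T$ iterations have been used:

1. Set $\ell_j=2^j\ell_0$ and $x=x_1$. On every machine, set $w_{m,0}=\omega$ and $w_{m,d}=\omega/D$ for $d\ge1$.
2. While $\sum_m\sum_{c=0}^Dw_{m,c}\le4M\omega$:
   - Each machine $m$ runs Algorithm 1 at $x$ with $\ell=\ell_j$ and obtains $G^m$.
   - Set $x\leftarrow x-\frac1{S_\infty M}\sum_mG^m$.

Let $x_t$ be the point queried in iteration $t$. The variance of the best fixed allocations along this trajectory, and the corresponding pass length, are
$$
V_T=\frac1M\sum_m\inf_{p\in\mathcal P}\frac1T\,\mathbb E\sum_{t=1}^T\sum_d\frac{S_dv_{m,d}(x_t)}{p_d}\le V,\qquad \ell_*=\sqrt{\frac{TV_T}{\omega}}.
$$
The algorithm uses neither quantity. Let $\mathcal A_{k,m,d}$ be the event that, in epoch $k$, machine $m$ raises an alarm for the cell containing $d$. Let $P_j$ be the probability that stage $j$ starts within the first $T$ iterations. In the analysis, an epoch interrupted at time $T$ is allowed to finish.

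**Theorem 2.** *Under Assumption 1, every stage $j$ has the following properties.*

*(i) For every block $d$ and every realization,*
$$\sum_{k\text{ in stage }j}\frac1M\sum_m\frac{\mathbf 1\{\mathcal A_{k,m,d}\}}{n_{k,m,d}}\le\frac{16D}{s\ell_j}.$$

*(ii) $P_{j+1}\le20\,\ell_*^2/\ell_j^2$.*

Part (i) limits the bias. Part (ii) shows that the pass length rarely grows far beyond $\ell_*$. Together they give our main upper bound.

**Theorem 3.** *Under Assumption 1, for every $T\ge1$,* ALARMSPAR *satisfies*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=O\Big(\sqrt{\frac{\Delta V_T}{MT}}+\frac{\Delta S_\infty\ell_0}T+\Gamma\,\frac{D\|\sigma\|_2^2}{sT}\Big),
$$
*where $\Gamma=\log\big(2+\min\{\ell_*/\ell_0,\ \|\sigma\|_2^2/(\Delta S_\infty)\}\big)$.*

With the default $\ell_0$, the first two terms match the ideal method with its best $p$. Since $\Gamma$ has an upper bound independent of $T$, the last term is $O(1/T)$. If $\|\sigma\|_2^2\le\Delta S_\infty$, it is absorbed by the second term, and learning costs only a constant factor for every $T$. Averaging $B$ independent examples per call divides all variances by $B$, so sufficiently large batches meet this condition.

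### 3.2. Variant with a Shared Active Set

Suppose all machines use the same active set and average their blocks in each iteration. They then act as one machine with objective $f$ and block variances at most $\sigma_d^2/M$. We call Algorithm 2, run for this single virtual machine, ALARMSPAR-SHARED.

**Theorem 4.** *Let $a_d=\sqrt{S_d}\,\sigma_d$ and $\bar\ell=\sqrt{T\mathcal V(a)/(M\Delta S_\infty^2)}$. Under Assumption 1,* ALARMSPAR-SHARED *satisfies*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=O\Big(\sqrt{\frac{\Delta\mathcal V(a)}{MT}}+\frac{\Delta S_\infty\ell_0}T+\Gamma'\,\frac{D\|\sigma\|_2^2}{MsT}\Big),
$$
*where $\Gamma'=\log\big(2+\min\{\bar\ell/\ell_0,\ \|\sigma\|_2^2/(M\Delta S_\infty)\}\big)$. In particular, $\ell_0=\lceil2D/s+\bar\ell\rceil$ gives $\Gamma'\le\log3$.*

Sharing divides the learning cost by $M$. Tuning the single scalar $\ell_0$, which plays the role of a step size, removes the logarithm.

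To compare with (1), put $\sigma_{m,d}=L$ and $S_d=S$, and use the tuned $\ell_0$. The first term is then the right side of (1). The third is of no larger order whenever (1) is below the trivial level $\Delta S$. The remaining term $\Delta SD/(sT)$ is no larger once $T\ge M\Delta S/(sL^2)$.

Some term independent of $M$ must also be added to (1) itself. Its left side is at least $\|\nabla f(x_1)\|^2/T$, whereas its right side vanishes as $M\to\infty$.

### 3.3. Implementation Details

A pass is scheduled by the wrap-around rule of McNaughton (1959). List each block $d$ consecutively $n_d$ times, and assign position $i$ of the list to iteration $i\bmod\ell$. Each iteration receives at most $s$ blocks, all distinct.

A machine stores four running averages and $D+1$ weights. In Algorithm 2 it needs to send only $G^m$ and its total weight, once per epoch. If messages are also limited to $s$ blocks in every single iteration, it can instead broadcast each block when it is computed. Its peers can then reproduce $G^m$ and the weights.

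## 4. Lower Bounds

### 4.1. Setup

An instance is a collection of losses and oracles satisfying Assumption 1 with $x_1=0$ and arbitrary finite block dimensions. We allow every randomized algorithm. Each machine may choose its own query point and active set using all answers that any machine received in earlier iterations. The output $\hat x$ is arbitrary.

Let $N_{m,d}\le T$ count the iterations in which machine $m$ computes block $d$. We require only $\sum_d\mathbb EN_{m,d}\le sT$ for each $m$, so JOINTSPAR is covered. An algorithm is *oblivious* if its active sets are drawn in advance from a distribution that does not depend on the instance.

### 4.2. Convergence Comparison

**Theorem 5.** *Fix $\Delta,M,D,s,T$ and arbitrary $(S_d)$ and $(\sigma_{m,d})$. For every algorithm, even one that knows these parameters, there is an instance with*
$$\mathbb E\|\nabla f(\hat x)\|^2=\Omega\Big(\min\Big\{\Delta S_{\min},\sqrt{\frac{\Delta V}{MT}}\Big\}\Big).$$

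Thus the leading term of Theorem 3 cannot be improved for any choice of variance bounds.

Now let $S_d=S$ and $\sigma_{m,d}=\sigma_d$. Let $\mathcal E_{\rm known}$ be the infimum over algorithms of the supremum of $\mathbb E\|\nabla f(\hat x)\|^2$ over these instances. Define $\mathcal E_{\rm unknown}$ in the same way, with the supremum also taken over all permutations of $\sigma$. Define $\mathcal E_{\rm oblivious}$ like $\mathcal E_{\rm unknown}$, but allow only oblivious algorithms.

**Theorem 6.** *For all $\Delta,S,\sigma,M,D,s,T$, with $e_0,e_1,e_2$ as in (2),*
$$
\begin{aligned}
\mathcal E_{\rm known}&=\Theta\big(\min\{\Delta S,\ e_0+e_1\}\big),\\
\mathcal E_{\rm unknown}&=\Theta\big(\min\{\Delta S,\ e_0+e_1+e_2\}\big),\\
\mathcal E_{\rm oblivious}&=\Theta\big(\min\{\Delta S,\ e_0+\sqrt{\Delta S\,e_2}\}\big).
\end{aligned}
$$

Adaptivity therefore replaces the $T^{-1/2}$ penalty $\sqrt{\Delta Se_2}$ by the $T^{-1}$ penalty $e_2$, and no algorithm does better. ALARMSPAR-SHARED attains $O(e_0+e_1+e_2)$ with the tuned $\ell_0$. With the default $\ell_0$ and no information about the noise, it loses at most the factor $\Gamma'$, and only on $e_2$.

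## 5. Conclusion

Finite variance suffices to learn which gradient blocks deserve computation, at an additive cost of $O(1/T)$. For a common noise vector and equal smoothness constants, we determined the full minimax rate. For general parameters, we proved optimality of the leading term only. It remains open whether the logarithm can be removed without tuning.

The lower bounds concern the finite-variance class, in which smoothness is required only of the average $f$. We do not claim them under a prescribed gradient bound. We have not optimized constants or measured wall-clock performance.

## A. Proofs of Lemma 1 and Theorem 1

The lower bounds in Lemma 1 follow from Cauchy–Schwarz and from $p_d\le1$. For the upper bound with all $a_d>0$, take $p_d=\min\{1,sa_d/\|a\|_1\}$. Then $a_d^2/p_d\le a_d^2+a_d\|a\|_1/s$. Zero entries are handled by monotonicity of $\mathcal V$ and a limit. ∎

**Lemma 2.** *Fix $x$, and let $G^1,\dots,G^M$ be independent square-integrable vectors. Put $\bar G=\frac1M\sum_mG^m$, $b=\mathbb E\bar G-\nabla f(x)$ and $x^+=x-\bar G/S_\infty$. Then*
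$$
\|\nabla f(x)\|^2\le2S_\infty\big(f(x)-\mathbb Ef(x^+)\big)+\|b\|^2+\frac1{S_\infty M^2}\sum_{m,d}S_d\,\mathbb E\|G_d^m-\nabla_df_m(x)\|^2.
$$

*Proof.* Smoothness and $S_d\le S_\infty$ give
$$
\mathbb Ef(x^+)\le f(x)-\frac{\langle\nabla f(x),\mathbb E\bar G\rangle}{S_\infty}+\frac{\|\mathbb E\bar G\|^2}{2S_\infty}+\frac1{2S_\infty^2}\sum_dS_d\,\mathbb E\|\bar G_d-\mathbb E\bar G_d\|^2.
$$
The two middle terms sum to $(\|b\|^2-\|\nabla f(x)\|^2)/(2S_\infty)$. By independence, the variance of $\bar G_d$ is at most $M^{-2}\sum_m\mathbb E\|G_d^m-\nabla_df_m(x)\|^2$. ∎

The ideal method is feasible because its sample counts are at most $\ell$ and sum to at most $s\ell/2+D\le s\ell$. It has $b=0$. If $\ell\le T$, averaging Lemma 2 over the $\lfloor T/\ell\rfloor\ge T/(2\ell)$ complete passes gives
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4\Delta S_\infty\ell}T+\frac{2V(p)}{S_\infty M\ell}.$$
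If $\ell>T$, the same bound follows from $\|\nabla f(x_1)\|^2\le2\Delta S_\infty$. Substituting $\ell$ proves Theorem 1. ∎

## B. Analysis of the Block Estimator

**Lemma 3.** *Let $A^1,\dots,A^4$ be i.i.d. vectors with mean $\mu$ and $\mathbb E\|A^1-\mu\|^2=u$. Let $C$ be the midpoint of a closest pair among the first three, and let $R=A^4-C$. For any event $\mathcal A$, possibly depending on other variables too, put $G=A^4-R\mathbf 1_{\mathcal A}$. Then*

*(a) $\mathbb E\|R\|^2\le13u$;*

*(b) $\|\mathbb EG-\mu\|^2\le13u\,\mathbb P(\mathcal A)$;*

*(c) $\mathbb E\|G-\mu\|^2\le200\,\mathbb E[\|R\|^2\mathbf 1_{\mathcal A^c}]+2500\,u\,\mathbb P(\mathcal A)$.*

*Proof.* Put $\rho_i=\|A^i-\mu\|$ and $\rho=\mathbb E\rho_1\le\sqrt u$. Let $r$ be the median of $\rho_1,\rho_2,\rho_3$.

Two of the first three points lie within $r$ of $\mu$. A closest pair therefore has length at most $2r$, and it contains one of these two points. Hence $\|C-\mu\|\le2r$. Since $r^2\le\rho_1\rho_2+\rho_1\rho_3+\rho_2\rho_3$, independence gives
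$$\mathbb E\|C-\mu\|^2\le12\rho^2.\tag{3}$$
As $A^4$ is independent of $C$, we have $\mathbb E\|R\|^2=u+\mathbb E\|C-\mu\|^2\le13u$. This is (a). Part (b) follows from $\mathbb EG-\mu=-\mathbb E[R\mathbf 1_{\mathcal A}]$ and Cauchy–Schwarz.

For (c), put $h=\mathbb E[\|R\|^2\mathbf 1_{\mathcal A^c}]$. Since $\mathbb E[R\mid C]=\mu-C$, Jensen's inequality gives $\mathbb E\|C-\mu\|\le\mathbb E\|R\|$. Therefore
$$\rho\le2\,\mathbb E\|R\|\le2\sqrt h+2\sqrt{13u\,\mathbb P(\mathcal A)},$$
and so $\rho^2\le8h+104u\,\mathbb P(\mathcal A)$. Finally, $G-\mu=(C-\mu)+R\mathbf 1_{\mathcal A^c}$. By (3),
$$\mathbb E\|G-\mu\|^2\le24\rho^2+2h\le194h+2496\,u\,\mathbb P(\mathcal A).\qquad∎$$

Below, $\mathbb E_k$ and $\mathbb P_k$ condition on the history before epoch $k$, and $x^k$ is the point used in that epoch. This history determines the weights, the cells and the sample counts. It also determines whether the epoch starts by time $T$ and whether it ends by time $T$. Conditionally, the machines are independent, and Lemma 3 applies to each block with $u=v_{m,d}(x^k)/n_{k,m,d}$ and $\mathcal A=\mathcal A_{k,m,d}$.

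## C. Proof of Theorem 2

Write $\ell=\ell_j$. For a block outside $I_0$,
$$\frac1{n_d}\le\frac{2W}{s\ell w_d}.\tag{4}$$

**Part (i).** Let $\bar W_m$ and $\bar U_m$ be the values of $W$ and $w_0$ on machine $m$ at the start of the stage's last epoch. Weights never decrease within a stage, and the loop condition gives $\sum_m(\bar W_m+\bar U_m)\le4M\omega$.

Every alarm doubles the weight of its cell. Just before the $i$-th alarm of cell $d\ge1$, we thus have $w_d\ge2^{i-1}\omega/D$. By (4), these alarms contribute to $\sum_k\mathbf 1\{\mathcal A_{k,m,d}\}/n_{k,m,d}$ at most
$$\sum_{i\ge1}\frac{2D\bar W_m}{2^{i-1}s\ell\omega}=\frac{4D\bar W_m}{s\ell\omega}.$$
If cell $0$ has $i\ge1$ alarms, then $\bar U_m\ge2^{i-1}\omega\ge i\omega$. Each contributes at most $1/\ell$, so their total is at most $\bar U_m/(\ell\omega)\le D\bar U_m/(s\ell\omega)$. Adding the two bounds and averaging over $m$ proves (i).

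**Part (ii).** Fix any deterministic $p^m\in\mathcal P$. For machine $m$, define
$$z_d=w_d-\frac\omega D\ge0,\qquad\Psi_m=\frac sW\sum_{d=1}^D\frac{z_d^2}{p_d^m}+w_0-\omega.$$
This potential is nonnegative and is zero when the stage starts. By Cauchy–Schwarz,
$$\Psi_m\ge\frac{(W-\omega)^2}W+w_0-\omega\ge W+w_0-3\omega.$$
Hence stage $j+1$ can start only after $\sum_m\Psi_m>M\omega$.

Consider one epoch. For $d\notin I_0$, the quantity $z_d^2$ grows by $\delta_d(2z_d+\delta_d)\le3w_d\delta_d$. Lemma 3(a) and (4) give
$$\mathbb E_k\delta_d\le\frac{26\,W S_dv_{m,d}(x^k)}{s\ell w_d}.$$
For $d\in I_0$, $z_d$ is unchanged. Also $\mathbb E_k\delta_0\le\frac{13}\ell\sum_{d\in I_0}S_dv_{m,d}(x^k)$. Since $W$ does not decrease and $p^m_d\le1$, the conditional expected increase of $\Psi_m$ is at most
$$\frac{78}\ell\sum_d\frac{S_dv_{m,d}(x^k)}{p_d^m}.$$

Sum this over the epochs of stage $j$ that end by time $T$. Each occupies $4\ell$ iterations with $x_t=x^k$. Markov's inequality gives
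$$P_{j+1}\le\frac{78}{4\ell^2M\omega}\sum_m\mathbb E\sum_{t=1}^T\sum_d\frac{S_dv_{m,d}(x_t)}{p_d^m}.$$
Taking the infimum over each $p^m$ yields $P_{j+1}\le20\,TV_T/(\omega\ell^2)$. ∎

## D. Proofs of Theorems 3 and 4

**One epoch.** Put
$$\beta_{k,d}=\frac1M\sum_m\frac{\mathbb P_k(\mathcal A_{k,m,d})}{n_{k,m,d}}.$$
By Lemma 3(b) and Cauchy–Schwarz over machines, the bias in Lemma 2 satisfies
$$\|b_k\|^2\le\sum_d\Big(\frac1M\sum_m\sigma_{m,d}\sqrt{\frac{13\,\mathbb P_k(\mathcal A_{k,m,d})}{n_{k,m,d}}}\Big)^2\le13\sum_d\sigma_d^2\beta_{k,d}.$$

A cell without an alarm has $\delta_c=r_c$. Thus, on each machine, the sum of $S_d\|R_d\|^2$ over blocks without an alarm is at most $\sum_c\delta_c$. Apply Lemma 3(c), and use $S_d\le S_\infty$ and $\sigma_{m,d}^2\le M\sigma_d^2$. Lemma 2 becomes
$$
\|\nabla f(x^k)\|^2\le2S_\infty\mathbb E_k\big[f(x^k)-f(x^{k,+})\big]+\frac{200}{S_\infty M^2}\mathbb E_k\sum_{m,c}\delta_{k,m,c}+2513\sum_d\sigma_d^2\beta_{k,d},\tag{5}
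$$
where $x^{k,+}$ is the updated point before any restart. The estimation errors have uniformly bounded conditional second moments, so Lemma 2 also shows inductively that all these function values are integrable.

**One stage.** The total weight starts at $2M\omega$. It is at most $4M\omega$ before the last epoch and at most doubles during that epoch. Hence $\sum_{k,m,c}\delta_{k,m,c}\le6M\omega=6M^2\Delta S_\infty^2$. The function differences telescope to at most $\Delta$.

The number of epochs is bounded, and the past determines whether each is run. We may therefore sum (5) and take expectations. With Theorem 2(i), this gives
$$
\mathbb E\sum_{k\text{ in stage }j}\|\nabla f(x^k)\|^2\le P_j\Big(1202\,\Delta S_\infty+40208\,\frac{D\|\sigma\|_2^2}{s\ell_j}\Big).
$$

**All stages.** An epoch of stage $j$ occupies at most $4\ell_j$ of the first $T$ iterations. Therefore
$$
\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=O\Big(\Delta S_\infty\sum_jP_j\ell_j+\frac{D\|\sigma\|_2^2}s\sum_jP_j\Big).
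$$
For $j\ge1$, Theorem 2(ii) gives $P_j\le\min\{1,(9\ell_*/\ell_j)^2\}$. Splitting the sums at $\ell_j=9\ell_*$ yields
$$\sum_jP_j\ell_j\le\ell_0+36\ell_*,\qquad\sum_jP_j\le3+\log_2(1+9\ell_*/\ell_0).$$
Since $\Delta S_\infty\ell_*/T=\sqrt{\Delta V_T/(MT)}$, this proves Theorem 3 with $\log(2+\ell_*/\ell_0)$ in place of $\Gamma$.

For the other entry of the minimum, we may assume $\sigma\ne0$. Put $\ell'=D\|\sigma\|_2^2/(s\Delta S_\infty)$. The inequality $2+\ell_*/\ell_0\le(2+\ell'/\ell_0)(1+\ell_*/\ell')$ and the condition $\ell_0\ge2D/s$ give
$$
\frac{D\|\sigma\|_2^2}s\log\Big(2+\frac{\ell_*}{\ell_0}\Big)\le\frac{D\|\sigma\|_2^2}s\log\Big(2+\frac{\|\sigma\|_2^2}{\Delta S_\infty}\Big)+\Delta S_\infty\ell_*.
$$
The last summand is absorbed by the leading term. This proves Theorem 3.

Theorem 4 is Theorem 3 for one machine with variance bounds $\sigma_d^2/M$. For that machine, $V_T\le\mathcal V(a)/M$ and $\ell_*\le\bar\ell$. ∎

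## E. Proof of Theorem 5

We use one external result. It is the randomly rotated hard instance of Arjevani et al. (2023, Section 4, Lemmas 6 and 7), with failure probability $1/8$. The noiseless case $q=1$ goes back to Carmon et al. (2020).

**Fact.** *There is a universal $c_0\ge1$ with the following property. For every integer $K\ge8$ and every $q\in(0,1]$, there is a random function $F$ on a finite-dimensional Euclidean space, with an unbiased stochastic gradient oracle, such that:*

- *For every realization, $F(0)-\inf F\le c_0K$, the gradient $\nabla F$ is $c_0$-Lipschitz, and the oracle variance is at most $c_0(1/q-1)$.*
- *For every randomized algorithm, with probability at least $7/8$, its first $\lfloor K/(4q)\rfloor$ query points all satisfy $\|\nabla F\|\ge1/2$.*

**Lemma 4.** *There is a universal $c_1$ with the following property. Let $\pi$ be a probability vector on pairs $(m,d)$, and let $0<\varepsilon^2\le\Delta S_{\min}/(32c_0^2)$. There is a random instance on which every algorithm satisfies*
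$$
\mathbb E\|\nabla f(\hat x)\|^2\ge\varepsilon^2\Big(\frac78-\frac{c_1\varepsilon^4H}\Delta\Big),\qquad H=\sum_{\pi_{m,d}>0}\frac{\pi_{m,d}^2\,\mathbb EN_{m,d}}{S_d(\pi_{m,d}\varepsilon^2+\sigma_{m,d}^2/M^2)}.
$$

*Proof.* For each $i=(m,d)$ with $\pi_i>0$, set
$$\varepsilon_i^2=\pi_i\varepsilon^2,\qquad K_i=\Big\lfloor\frac{\Delta S_d}{4c_0^2\varepsilon^2}\Big\rfloor\ge8,\qquad\frac1{q_i}=1+\frac{\sigma_{m,d}^2}{4c_0M^2\varepsilon_i^2},\qquad\lambda_i=\frac{2c_0\varepsilon_i}{S_d}.$$
Draw independent functions $F_i$ from the Fact. Give each its own coordinates $y_i$ inside block $d$, and put
$$h_i(y_i)=\frac{S_d\lambda_i^2}{c_0}F_i(y_i/\lambda_i).$$
Then $\nabla h_i(y_i)=2\varepsilon_i\nabla F_i(y_i/\lambda_i)$. The function $h_i$ is $S_d$-smooth, and its initial gap is at most $S_d\lambda_i^2K_i\le\pi_i\Delta$. Its rescaled oracle has variance at most $\sigma_{m,d}^2/M^2$.

Put $h_i=0$ if $\pi_i=0$, and let $f_m=M\sum_dh_{(m,d)}$, with independent oracle randomness for the summands. Then $f=\sum_ih_i$, and Assumption 1 holds.

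Fix $i$ and let $n_i=\lfloor K_i/(4q_i)\rfloor$. Treat all other functions and their oracles as internal randomness. The distributed algorithm then becomes a randomized algorithm that queries $F_i$ exactly $N_i$ times. Append the relevant part of $\hat x$ as one more query. If $N_i<n_i$, this query is among the first $n_i$. The Fact and Markov's inequality give
$$\mathbb P\big(\|\nabla h_i(\hat y_i)\|\ge\varepsilon_i\big)\ge\frac78-\frac{\mathbb EN_i}{n_i}.$$
Moreover,
$$n_i\ge\frac{K_i}{8q_i}=\Omega\Big(\frac{\Delta S_d(\pi_i\varepsilon^2+\sigma_{m,d}^2/M^2)}{\pi_i\varepsilon^4}\Big).$$
Multiply the probability bound by $\varepsilon_i^2$ and sum over $i$. ∎

To prove Theorem 5, assume $V>0$. Put $Q_1=\sum_m\|a_m\|_1^2/s$ and $Q_2=\sum_m\|a_m\|_2^2$. For $\pi$ supported where $a_{m,d}>0$,
$$H\le M^2\sum_{\pi_{m,d}>0}\frac{\pi_{m,d}^2\,\mathbb EN_{m,d}}{a_{m,d}^2}.$$
We use two choices of $\pi$:

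- If $\pi_{m,d}=a_{m,d}\|a_m\|_1/(sQ_1)$, then $\sum_d\mathbb EN_{m,d}\le sT$ gives $H\le M^2T/Q_1$.
- If $\pi_{m,d}=a_{m,d}^2/Q_2$, then $N_{m,d}\le T$ gives $H\le M^2T/Q_2$.

By Lemma 1, $\max\{Q_1,Q_2\}\ge MV/2$. One of the choices thus has $H\le2MT/V$. Take $\varepsilon^2=c\min\{\Delta S_{\min},\sqrt{\Delta V/(MT)}\}$ with a small universal $c$. Lemma 4 gives expected error at least $\varepsilon^2/2$ on a random instance, and hence on some fixed instance. ∎

## F. Proof of Theorem 6

**Upper bounds.** Returning $x_1$ gives error at most $2\Delta S$. The other bounds are obtained as follows:

- For $\mathcal E_{\rm known}$, use Theorem 1 with $V(p)\le2V$, together with Lemma 1.
- For $\mathcal E_{\rm oblivious}$, use Theorem 1 with $p^m_d=s/D$, so that $V(p)=SD\|\sigma\|_2^2/s$.
- For $\mathcal E_{\rm unknown}$, use Theorem 4 with the tuned $\ell_0$ and Lemma 1, and return $x_t$ for a uniform $t\le T$.

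In the last two cases, the algorithm's parameters are invariant under permutations of $\sigma$.

For the lower bounds it suffices to treat each term separately, capped at $\Delta S$. The term $e_1$ follows from Theorem 5 and Lemma 1. For the terms involving $e_2$, we may assume $\sigma\ne0$.

**The term $e_0$.** In Lemma 4, take $\pi_{1,d}=1/D$ for all $d$. Then $H\le sT/(SD\varepsilon^2)$. The choice $\varepsilon^2=c\min\{\Delta S,e_0\}$, with $c$ small, gives error at least $\varepsilon^2/2$.

**Oblivious algorithms.** The numbers $y_d=\sum_m\mathbb EN_{m,d}$ do not depend on the instance, and they sum to at most $MsT$. By averaging, some permutation $\tau$ satisfies
$$\sum_d\sigma_{\tau(d)}^2y_d\le\|\sigma\|_2^2MsT/D.$$
Apply Lemma 4 to the permuted noise vector with $\pi_{m,d}=\sigma_{\tau(d)}^2/(M\|\sigma\|_2^2)$. This gives $H\le1/(Se_2)$. Taking $\varepsilon^2=c\min\{\Delta S,\sqrt{\Delta Se_2}\}$ proves the bound.

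**The term $e_2$ for arbitrary algorithms.** Let $q=D/(8MsT)$. If $q>1$, then $e_0>\Delta S$ and the bound for $e_0$ suffices. Assume $q\le1$.

Draw a uniform permutation $\tau$ and independent uniform signs $\zeta_d$. Call $(\tau(d),\zeta_d)$ the *label* of block $d$. Take one-dimensional blocks, and define
$$\gamma^2=\min\Big\{q,\frac{2\Delta S}{\|\sigma\|_2^2}\Big\},\qquad\mu_d=\gamma\zeta_d\sigma_{\tau(d)},\qquad f_m(y)=f(y)=\sum_d\Big(\frac S2y_d^2-\mu_dy_d\Big).$$
A request for block $d$ at $y$ returns $Sy_d-\mu_d\xi/q$. Here $\xi$ is a fresh Bernoulli$(q)$ variable for each machine, block and iteration. The oracle is unbiased, with variance at most $\mu_d^2/q\le\sigma_{\tau(d)}^2$. The initial gap is $\|\mu\|^2/(2S)\le\Delta$.

Call a block *exposed* once a request for it has $\xi=1$. Let $J$ be the number of exposed blocks at the end. Requests are chosen before their Bernoulli variables are drawn, so $\mathbb EJ\le qMsT=D/8$. Thus $\mathbb P(J>D/2)\le1/4$.

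List the exposed blocks in order of exposure, breaking ties by index. Follow them with the unexposed blocks in order of index. Call this list $d_1,\dots,d_D$.

Condition on all Bernoulli variables and on the algorithm's internal randomness. Until a block is exposed, its answers do not depend on its label. Consequently, the labels of $d_1,\dots,d_{i-1}$ determine $d_i$ and whether $J<i$. On the event $J<i$, they also determine $\hat x$. Given these earlier labels, $\tau(d_i)$ is uniform among the unused values and $\zeta_{d_i}$ is an independent uniform sign. This has two consequences:

- The sequence $(\tau(d_1),\dots,\tau(d_D))$ is a uniform permutation.
- On $\{J<i\}$, averaging $(S\hat x_{d_i}-\mu_{d_i})^2$ over $\zeta_{d_i}$ gives at least $\gamma^2\sigma_{\tau(d_i)}^2$.

It follows that
$$
\begin{aligned}
\mathbb E\|\nabla f(\hat x)\|^2&\ge\gamma^2\,\mathbb E\sum_{i>J}\sigma_{\tau(d_i)}^2\\
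&\ge\gamma^2\Big(\mathbb E\sum_{i>D/2}\sigma_{\tau(d_i)}^2-\|\sigma\|_2^2\,\mathbb P(J>D/2)\Big)\\
&\ge\frac{\gamma^2\|\sigma\|_2^2}4=\min\Big\{\frac{e_2}{32},\frac{\Delta S}2\Big\}.
\end{aligned}
$$
Some fixed choice of labels has at least this error, which completes the proof. ∎
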